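# How many samples does Chib's method need? Exponential lower bounds for Poisson matrix factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Şimşekli et al. reported that stochastic thermodynamic integration (STI) runs 40 times as fast as Chib's method on Poisson non-negative matrix factorization, and treated Chib's method as the more accurate of the two. We show that the gap is exponential when cost is counted in exact draws at equal accuracy.

Let an $I\times J$ matrix be drawn from the model, with fixed rank $R\ge2$ and fixed exponential priors, and let $I$ and $J$ grow proportionally. We assume that the sampler is stationary and that only Chib's first posterior ordinate is estimated. If this is the ordinate of the latent counts, evaluated at the first of $K$ independent draws, the log marginal likelihood is underestimated by $(\gamma_R(I+J)-\log K)_++o_P(I+J)$. The constant $\gamma_R\ge\frac{R-1}{2}\log(R+1)$ is explicit. If the evaluation point is chosen independently of the draws, by any rule and for any block order, the estimate is too large by $\Omega(I+J)$ unless $K$ is exponential. For rank-one data of fixed size with growing counts, the latent-count version with such a point prefers a wrong rank, up to an explicit polynomial sample size. STI with exact independent draws needs only polynomially many.

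***Index Terms***— Bayesian model selection, Chib's method, Non-negative matrix factorization, Lower bounds

## 1. INTRODUCTION

Choosing the rank of a matrix factorization is a model selection problem. The Bayesian approach compares, for each candidate rank $R$, the marginal likelihood of the data $X$:

$$p(X|R)=\int p(X|\theta,R)\,p(\theta|R)\,d\theta. \tag{1}$$

Şimşekli, Badeau, Richard and Cemgil [1] estimate (1) by STI, which combines power posteriors [2] with data subsampling. Their baseline for non-negative matrix factorization (NMF) is Chib's method [3, 4]. They report a 40-fold saving in time. Where the two estimates disagree, they presume that Chib's is better, because it uses all the data and exploits conjugacy. This leaves open how large the saving is at equal accuracy, and whether the baseline is accurate at all.

The best known failure of Chib's method is caused by poor mixing between label permutations [5]. It costs $\log R!$ and is repaired by symmetrization [6]. Finite-sample bias is discussed in [7], and large errors of a Chib-type estimator were observed experimentally in [8]. General results relate the sample size of importance sampling to a divergence [9, 10]. Averages that include their own evaluation point are also known to saturate at $\log K$ [11]. These results do not evaluate the relevant divergence for NMF, or exclude a good choice of evaluation point. The marginal likelihood of NMF itself has been analyzed for fixed matrix size [12, 13].

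In this paper, we determine the exact exponent of the sample size that Chib's method needs on large matrices drawn from the model, when the draws are independent and it is evaluated at the first of them. We then prove an exponential lower bound for every evaluation point that is independent of the draws. Finally, we show that with large counts such a point leads the latent-count version to a wrong rank. To our knowledge, these are the first sample-size lower bounds for Chib's method in a factorization model. They hold for every stationary sampler, so neither perfect mixing nor symmetrization removes them.

## 2. TECHNICAL BACKGROUND

### 2.1. Poisson NMF

The augmented model of [1, 4] is

$$W_{ir},H_{rj}\sim\mathrm{Exp}(\lambda),\qquad C_{ijr}|W,H\sim\mathcal{PO}(W_{ir}H_{rj}),\qquad X_{ij}=\sum_{r=1}^RC_{ijr}, \tag{2}$$

where $\lambda$ is a rate. Unequal rates for $W$ and $H$ reduce to this case by rescaling. We write $\theta=(W,H)$, $w_i$ for the rows of $W$, and $h_j$ for the columns of $H$. We put $n=I+J$ and $N=IJ$, and omit $R$ from densities when it is clear.

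In the *large-matrix regime*, $R\ge2$ and $\lambda$ are fixed, $X$ is drawn from (2), and $I,J\to\infty$ with $I/J$ bounded away from $0$ and $\infty$. The fitted rank is the true one. Probabilities refer to both the data and the sampler.

### 2.2. Chib's Method

The Gibbs sampler has three blocks, $C$, $W$ and $H$. Let $Z$ be the block that comes first in Chib's factorization of the posterior, and let $Y$ be the other two. For an evaluation point, or *anchor*, $Z^*$ with $p(Z^*|X)>0$, the estimate is

$$\hat p(X)=\frac{p(Z^*,X)}{\frac1K\sum_{k=1}^Kp(Z^*|Y^{(k)},X)}. \tag{3}$$

In practice the numerator is obtained from further Gibbs runs. We take it to be known exactly. For $Z=C$, the order used in [4], it reduces to $R$ one-dimensional integrals. The order and the anchor are not specified in [1].

Throughout, each draw $(Z^{(k)},Y^{(k)})$ has the posterior law given $X$. The draws may depend on each other arbitrarily unless we state otherwise. Symmetrization is therefore covered, with $R!\,K$ in place of $K$.

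An anchor is *internal* if it is one of $Z^{(1)},\dots,Z^{(K)}$, such as the draw of highest density. It is *external* if it is independent of the draws given $X$, such as the result of an optimizer or of an independent pilot run.

## 3. THE SAMPLE SIZE OF CHIB'S METHOD

The error of (3) is

$$\Delta\triangleq\log\frac{\hat p(X)}{p(X)}=-\log\frac1K\sum_{k=1}^KL(Z^*,Y^{(k)}),\qquad L(z,y)\triangleq\frac{p(y|z,X)}{p(y|X)}. \tag{4}$$

Its size depends on how much more $C$ says about the factors than $X$ does. Let $w,h\in\mathbb R_+^R$ have independent $\mathrm{Exp}(1)$ entries, and define

$$\Psi_{rs}(h)=\sqrt{h_rh_s}\;\mathbb E_w\Big[\frac{w_rw_s}{w\cdot h}\Big],\qquad \gamma_R=-\tfrac12\,\mathbb E_h\log\det\Psi(h). \tag{5}$$

The matrix $\Psi$ is the ratio of observed to complete Fisher information for one column, as in the theory of the EM algorithm [14]. We will show that $\gamma_R$ is finite and that

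$$\gamma_R\ge\tfrac{R-1}{2}\log(R+1). \tag{6}$$

**Theorem 1.** *Consider the large-matrix regime. Let $D$ equal $\gamma_R(I+J)$, $\gamma_RI$ or $\gamma_RJ$, according as $Z$ is $C$, $W$ or $H$.*

*(a) If $Z^*=Z^{(1)}$, then $\Delta\le-D+\log K+o_P(n)$. If the draws are also independent given $X$, then*

$$\Delta=-(D-\log K)_++o_P(n), \tag{7}$$

*and $\Delta\to0$ in probability whenever $\log K\ge(1+\varepsilon)D$ for a fixed $\varepsilon>0$.*

*(b) If $\log K=o(n)$, then $\Delta\le-D+o_P(n)$ for every internal anchor.*

For $Z=C$ and independent draws, the threshold in (a) is thus $\exp\{(\gamma_R+o(1))(I+J)\}$, whatever the prior rate. Taking $K=1$ also gives a correction: adding $D$ to the one-draw estimate recovers $\log p(X)$ up to $o_P(n)$.

An internal anchor fails because its own term dominates (4). Choosing the anchor separately reverses the sign of the error.

**Theorem 2.** *Consider the large-matrix regime. There is $\kappa>0$, depending only on $R$, $\lambda$ and the bounds on $I/J$, such that for all large $n$, every $Z\in\{C,W,H\}$, every external anchor and every $K\le e^{\kappa n}$,*

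$$\mathbb P(\Delta\ge\kappa n)\ge1-e^{-\kappa n}. \tag{8}$$

The anchor may be computed from $X$ with unlimited resources. We do not determine the best $\kappa$.

When the fitted rank is too large, the error can exceed the true log Bayes factor. We show this for a fixed matrix size and large counts, that is, for small $\lambda$.

**Theorem 3.** *Fix $I,J$ with $m=\min(I,J)\ge2$, ranks $1\le R_0\le m$ and $R>R_0$, and $\varepsilon\in(0,1)$. Draw $X$ from (2) with rank $R_0$, and let $\lambda\to0$. Apply (3) at rank $R$, with $Z=C$, any external anchor, and*

$$K\le\lambda^{-(R-R_0)(m-1)+\varepsilon}. \tag{9}$$

*Then $\mathbb P(\Delta\ge\lambda^{-\eta})\to1$, where $\eta=\varepsilon/(2Rn)$. If $R_0=1$, then in probability*

$$\frac{p(X|R)}{p(X|1)}\to0,\qquad\text{whereas}\qquad\frac{\hat p(X|R)}{\hat p(X|1)}\to\infty. \tag{10}$$

All proofs are in the supplementary document below.

## 4. COMPARISON WITH STI

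Let $\ell(\theta)=\log p(X|\theta)$, and let $f(t)$ be its mean under the power posterior, which is proportional to $p(\theta)p(X|\theta)^t$. STI applies the trapezoidal rule with $T$ equal intervals to $\log p(X)=\int_0^1f(t)\,dt$. At each node it averages over $K$ draws, estimating $\ell$ from $N_s\le N$ entries of $X$. The following bound is elementary; its use of the monotonicity of $f$ is standard [15].

**Proposition 1.** *Let $X$ be drawn from (2) with rank $R_0$, and fit rank $R$. Suppose that STI uses exact independent draws from the power posteriors, each with its own independent subsample drawn uniformly with replacement. Then its output $\hat{\mathcal L}$ satisfies*

$$\mathbb E\big(\hat{\mathcal L}-\log p(X)\big)^2=\mathcal O\Big(N^2(\lambda^4+\lambda^{-4})\Big(\frac1{T^2}+\frac{N}{N_sKT}\Big)\Big), \tag{11}$$

*with a constant depending only on $R$ and $R_0$.*

In the large-matrix regime, STI therefore reaches any fixed accuracy with $\mathcal O(N^3)$ draws, even if $N_s=1$. Chib's method needs $e^{\Omega(I+J)}$ draws with either kind of anchor. In the regime of Theorem 3, STI needs $\mathcal O(\lambda^{-4})$ draws, while the exponent in (9) grows with the matrix size.

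To indicate the scale, the synthetic experiment of [1] has $I+J=175$ and retains 2000 Gibbs draws, so $\log K<8$. For $Z=C$, (6) gives $D>96$ at $R=2$ and $D>627$ at $R=5$. These are values of the leading term, and they are not finite-size guarantees.

## 5. CONCLUSION

For large matrices drawn from the Poisson NMF model, and with cost counted in exact draws, the advantage of STI over Chib's method is exponential. For an anchor at the first draw, the exponent is the missing information of the augmentation that provides conjugacy. A disagreement between the two methods is therefore not evidence against STI.

Two restrictions remain. We do not prove that Langevin dynamics produces the draws of Proposition 1 in polynomial time. We also do not cover anchors that depend on the run without being one of its draws.

---

# SUPPLEMENTARY DOCUMENT

We write $a_r=\sum_iW_{ir}$ and $b_r=\sum_jH_{rj}$. In the large-matrix regime, $X$ together with any one posterior draw has the joint law (2). We use this fact repeatedly.

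## S1. Proof of (6)

The vector $(\sqrt{h_r})_r$ is an eigenvector of the positive definite matrix $\Psi(h)$, with eigenvalue 1. Put $y_r(t)=(1+th_r)^{-1}$ and $P=\prod_ry_r$. Using $1/(w\cdot h)=\int_0^\infty e^{-tw\cdot h}dt$ and integrating by parts,

$$\operatorname{tr}\Psi=2\int_0^\infty P\sum_rh_ry_r^2\,dt=2R+2\int_0^\infty P'\sum_ry_r\,dt .$$

Since $P'\le0$ and $\sum_ry_r\ge RP^{1/R}$, this is at most $2R-2R\int_0^1P^{1/R}dP=2R/(R+1)$. The other $R-1$ eigenvalues therefore have mean at most $1/(R+1)$. Hence $\det\Psi\le(R+1)^{-(R-1)}$. ∎

## S2. A single column

Fix a positive $I\times R$ matrix $W$, with $R\ge2$. Draw $h$ from the prior, let $c_{ir}\sim\mathcal{PO}(W_{ir}h_r)$ and $x_i=\sum_rc_{ir}$, and put

$$s=\log\frac{p(h|c)}{p(h|x)}.$$

The *affinity* of two laws $\mu,\nu$ is $\int\sqrt{d\mu\,d\nu}$. Let $\alpha_1(W,x)$ be the supremum of the affinity between $p(h|x)$ and a law with independent coordinates. Let $\alpha_2(W,x)$ be the supremum of the affinity between $p(c|x)$ and a law under which the rows of $c$ are independent.

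Call a deterministic sequence of matrices $W$, with $I\to\infty$, *regular* if the empirical law of its rows converges to $\mathrm{Exp}(\lambda)^{\otimes R}$ weakly and in first moment. Empirical averages of continuous functions of linear growth then converge.

**Lemma 1.** *There are $\tau,M,\kappa_0>0$, depending only on $R$ and $\lambda$, such that along every regular sequence:*

*(i) $\limsup\mathbb Ee^{\tau|s|}\le M$;*

*(ii) $\mathbb Es\to\gamma_R<\infty$;*

*(iii) $\limsup\mathbb E\alpha_k^2\le1-\kappa_0$ for $k=1,2$.*

*Proof.* (i) Write $s=A-B$, with $A=\log(I^{-R/2}p(h|c))$ and $B=\log(I^{-R/2}p(h|x))$.

Given $c$, the $h_r$ are independent gamma variables with shapes $1+k_r$ and rates $\lambda+a_r$, where $k_r=\sum_ic_{ir}$. Their densities are at most $(\lambda+a_r)/\sqrt{1+k_r}$. Also $\mathbb E[(1+k_r)^{-1}|h]\le(a_rh_r)^{-1}$ and $a_r/I\to1/\lambda$. Hence

$$\mathbb Ee^A=\mathcal O\Big(\mathbb E\prod_rh_r^{-1/2}\Big)=\mathcal O(1).$$

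The estimator

$$\hat h=\Big(\sum_i\frac{w_iw_i^\top}{|w_i|}\Big)^{-1}\sum_i\frac{x_iw_i}{|w_i|}$$

is unbiased given $h$, and $\mathbb E|\hat h-h|^2=\mathcal O(1/I)$. Splitting according to whether $|h-\hat h|\le v/\sqrt I$ gives

$$\mathbb P(B\le-t)=\mathcal O(v^{-2}+v^Re^{-t}).$$

With $v=e^{t/(R+2)}$, this is an exponential bound on the lower tail of $B$. Thus $s$ has an exponential upper tail. Its lower tail is controlled by $\mathbb Ee^{-s}\le1$. This proves (i). Since $A=s+B$ and $B=A-s$, both $A$ and $B$ also have uniform two-sided exponential tails.

(ii) Condition on $h$. With $w$ drawn from the prior, let

$$F=\mathbb E_w\frac{ww^\top}{w\cdot h},\qquad G=\operatorname{diag}\Big(\frac1{\lambda h_r}\Big).$$

For fixed $u\in\mathbb R^R$, the ratios $(w_i\cdot u)/(w_i\cdot h)$ are bounded uniformly in $i$. A Taylor expansion gives

$$\log\frac{p(h+u/\sqrt I\,|x)}{p(h|x)}=\xi\cdot u-\tfrac12u^\top Fu+o_P(1),$$

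where

$$\xi=\frac1{\sqrt I}\sum_i\frac{(x_i-w_i\cdot h)\,w_i}{w_i\cdot h}\Rightarrow\mathcal N(0,F).$$

The left side of the expansion is concave in $u$. The convergence is therefore locally uniform [16], and concavity bounds the tails of the rescaled density by an exponential. So the posterior density of $u$ approaches that of $\mathcal N(F^{-1}\xi,F^{-1})$ in probability, both in $L^1$ and at $u=0$. In particular,

$$B\Rightarrow\tfrac12\log\det(F/2\pi)-\tfrac12\chi_R^2.$$

The same argument for the observations $c_{ir}$ gives this limit for $A$, with $G$ in place of $F$. By the tail bounds in (i), the limits are integrable after averaging over $h$, and the means converge. Finally, $G^{-1/2}FG^{-1/2}=\Psi(h)$, and $\Psi$ is invariant under scaling of $h$. This proves (ii).

(iii) If two events $E_1,E_2$ are independent under $\nu$, then

$$|\mu(E_1\cap E_2)-\mu(E_1)\mu(E_2)|\le3\,\mathrm{TV}(\mu,\nu).$$

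The squared affinity is at most $1-\mathrm{TV}^2$. Suppose that two statistics of disjoint sets of coordinates have an asymptotically Gaussian posterior, with a correlation $\varrho(h)\ne0$. Taking $E_1,E_2$ to be half-lines that start at the Gaussian means gives

$$\alpha_k^2\le1-\Big(\frac{\arcsin\varrho(h)}{6\pi}\Big)^2+o_P(1),$$

and averaging over $h$ proves the claim. It remains to find the statistics.

For $\alpha_1$, the off-diagonal entries of $F$ are positive, so $F^{-1}$ is not diagonal. Two coordinates of $u$ suffice.

For $\alpha_2$, split the rows into halves $\mathcal I_1,\mathcal I_2$ that are both regular. Such a split exists, as a random split shows. Let $(\tilde h,\tilde c)$ be a posterior draw and put $q(w,h)=w_1h_1/(w\cdot h)$, where the subscript 1 denotes the first coordinate. Given $\tilde h$ and $x$, the $\tilde c_{i1}$ are independent $\mathrm{Bin}(x_i,q(w_i,\tilde h))$. The first two $h$-derivatives of $q$ are bounded near $h$, uniformly in $w$. Hence, for $l=1,2$,

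$$\frac1{\sqrt I}\sum_{i\in\mathcal I_l}\big(\tilde c_{i1}-x_iq(w_i,h)\big)=\zeta_l+\tfrac12\,g\cdot\sqrt I(\tilde h-h)+o_P(1).$$

Here $g=\mathbb E_w[(w\cdot h)\nabla_hq]$, and $\zeta_l$ is the same sum centered at $\tilde h$ instead of $h$. Given $\tilde h$ and $x$, the $\zeta_l$ are independent and asymptotically centered Gaussian, with variance $\frac12\mathbb E_w[(w\cdot h)q(1-q)]$. The two statistics are therefore asymptotically jointly Gaussian, with covariance $g^\top F^{-1}g/4$. This is positive because $g_1=\mathbb E_w[w_1(1-q)]>0$. ∎

Fix $\varepsilon>0$. Lemma 1 holds along every regular sequence, so there is a neighborhood of the prior with the following property. For large $I$, whenever the empirical row law of $W$ lies in it,

$$\mathbb Ee^{\tau|s|}\le M+1,\qquad|\mathbb Es-\gamma_R|\le\varepsilon,\qquad\mathbb E\alpha_k^2\le1-\kappa_0/2. \tag{12}$$

Let $\mathcal W$ be the set of such $W$. The neighborhood can be defined by finitely many averages of bounded functions and of $|w|$. Chernoff's bound then gives $\mathbb P(W\notin\mathcal W)\le e^{-\Omega(I)}$ under the prior.

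## S3. Dependence between the factors

For a draw from (2), define

$$Q_X=\log\frac{p(W|H,X)}{p(W|X)},\qquad Q_C=\log\frac{p(W|H,C)}{p(W|C)}.$$

**Lemma 2.** *In the large-matrix regime, for each $\varepsilon>0$, the events $|Q_C|>\varepsilon n$ and $Q_X<-\varepsilon n$ have probability $e^{-\Omega(n)}$, and $\mathbb P(Q_X>\varepsilon n)\to0$.*

*Proof.* Both lower tails follow from $\mathbb Ee^{-Q}\le1$.

Given $C$, the components are independent, and each direction $W_{:r}/a_r$ is independent of $(a_r,H)$. Hence

$$Q_C=\sum_r\log\frac{p(a_r|b_r,C)}{p(a_r|C)}.$$

Each numerator is a gamma density bounded by $\lambda+b_r$. Outside an event of probability $e^{-\Omega(n)}$, all $a_r,b_r\le n^2$. Moreover, $\mathbb P(a_r\le n^2,\ p(a_r|C)\le e^{-t})\le n^2e^{-t}$. This bounds the upper tail of $Q_C$.

For the upper tail of $Q_X$, put $g_{ij}(w,h)=X_{ij}\log(w\cdot h)-w\cdot h$ and

$$\Gamma(\theta,\theta')=\sum_{i,j}\big[g_{ij}(w_i,h_j)+g_{ij}(w_i',h_j')-g_{ij}(w_i,h_j')-g_{ij}(w_i',h_j)\big].$$

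Since the prior factorizes, $p(W,H'|X)\,p(W',H|X)=p(\theta|X)\,p(\theta'|X)\,e^{-\Gamma}$. Integrating over $\theta'$ gives

$$e^{-Q_X}=\int e^{-\Gamma(\theta,\theta')}p(\theta'|X)\,d\theta'. \tag{13}$$

We will partition the typical parameters into $e^{o(n)}$ cells on which $\Gamma=o(n)$. The last step is a spectral truncation of the kind used in mean-field approximation [17]. Below, $\lesssim$ hides constants and fixed powers of $\log n$.

*Typical parameters.* Call $w_i$ or $h_j$ *small* if it has an entry below $\log^{-2}n$. Let $\mathcal T(X)$ consist of the $\theta$ for which:

- all entries lie in $[n^{-2},\log^2n]$;
- at most $n/\log^{3/2}n$ vectors are small;
- the singular values of $W$ and $H$ lie between two fixed positive multiples of $\sqrt n$;
- $\|X-WH\|_{\rm op}\lesssim\sqrt n$ and $\max X_{ij}\lesssim1$.

With suitable constants, $\mathbb P(\theta\in\mathcal T(X))\to1$. The operator norm bound follows, given $\theta$, from Latała's inequality [18]. It states that a matrix $E$ with independent centered entries satisfies

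$$\mathbb E\|E\|_{\rm op}=\mathcal O\Big(\max_i\big(\textstyle\sum_j\mathbb EE_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb EE_{ij}^2\big)^{1/2}+\big(\sum_{ij}\mathbb EE_{ij}^4\big)^{1/4}\Big).$$

The other conditions follow from union bounds, Markov's inequality and the law of large numbers.

*First partition.* Let $U$ contain the top $R$ left singular vectors of $X$. Partition $\mathcal T(X)$ by the set of small vectors, by their entries, and by the entries of $U^\top W$, rounding all entries to precision $n^{-10}$. There are $e^{o(n)}$ cells.

For typical $\theta$,

$$\sigma_R(U^\top W)\,\|H\|_{\rm op}\ge\sigma_R(WH)-2\|X-WH\|_{\rm op}=\Omega(n),$$

so $\sigma_R(U^\top W)=\Omega(\sqrt n)$. Let $\theta,\theta'$ share a cell. The matrix $V=WH-W'H'$ has rank at most $2R$, so $\|V\|_F\lesssim\sqrt n$. The identities

$$U^\top W(H-H')=U^\top V-U^\top(W-W')H',\qquad(W-W')H=V-W'(H-H')$$

give first $\|H-H'\|_F\lesssim1$ and then $\|W-W'\|_F\lesssim1$.

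*Expansion of $\Gamma$.* If $w_i$ or $h_j$ is small, its two versions agree to relative precision $n^{-8}$. All such terms of $\Gamma$ together contribute $o(1)$.

Each other term equals

$$\int_0^1\!\!\int_0^1\delta w_i^\top\,\nabla_w\nabla_hg_{ij}(w_i+t\,\delta w_i,\ h_j+t'\delta h_j)\,\delta h_j\,dt\,dt',$$

where $\delta w_i=w_i'-w_i$ and $\delta h_j=h_j'-h_j$. The arguments lie in $[\log^{-2}n,\log^2n]^{2R}$, where the second and third derivatives of $g_{ij}$ are $\lesssim1$.

Fix a point $\theta^\circ$ in the cell. Let $\mathcal K$ be the $IR\times JR$ matrix with blocks $\nabla_w\nabla_hg_{ij}(w_i^\circ,h_j^\circ)$, set to zero at small indices. Replacing the integrand by its value at $\theta^\circ$ changes term $(i,j)$ by $\lesssim|\delta w_i||\delta h_j|(d_i+d'_j)$. Here $d_i=|w_i-w_i^\circ|+|w_i'-w_i^\circ|$, and $d'_j$ is defined likewise for $h_j$. Since the cell has diameter $\lesssim1$, the Cauchy–Schwarz inequality gives

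$$\big|\Gamma-\operatorname{vec}(\delta W)^\top\mathcal K\operatorname{vec}(\delta H)\big|\lesssim\sqrt n.$$

*Second partition.* We have $\|\mathcal K\|_F\lesssim n$, so all singular values after the first $\lceil\sqrt n\rceil$ are $\lesssim n^{3/4}$. Refine the cell by rounding, to precision $1/n$, the coordinates of $\operatorname{vec}(W)$ along the first $\lceil\sqrt n\rceil$ left singular vectors. There are still $e^{o(n)}$ cells in total, and $|\Gamma|\lesssim n^{3/4}$ within each.

The probability that $\theta$ lies in a cell of posterior mass below $e^{-\varepsilon n/2}$ is at most $e^{o(n)-\varepsilon n/2}$. For every other typical $\theta$, restricting (13) to its cell gives $Q_X\le\varepsilon n/2+o(n)$. ∎

## S4. Proof of Theorem 1

Let $\iota=\log L(Z,Y)$ for one joint draw, and put

$$S_H=\log\frac{p(H|W,C)}{p(H|W,X)},\qquad S_W=\log\frac{p(W|H,C)}{p(W|H,X)}.$$

Bayes' rule gives

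$$\iota=\begin{cases}S_W+S_H+Q_X-Q_C,&Z=C,\\ S_W+Q_X,&Z=W,\\ S_H+Q_X,&Z=H.\end{cases}$$

Given $W$, the variable $S_H$ is a sum of $J$ independent copies of $s$. By (12) and Bernstein's inequality, $\mathbb P(|S_H-\gamma_RJ|>2\varepsilon J)\le e^{-\Omega(n)}$. The same holds for $S_W$, with $I$ in place of $J$. Together with Lemma 2, this shows that for every $\varepsilon>0$,

$$\mathbb P(\iota<D-\varepsilon n)\le e^{-\Omega(n)},\qquad\mathbb P(\iota>D+\varepsilon n)\to0. \tag{14}$$

Let $\iota_k$ be the value of $\iota$ at draw $k$. If $Z^*=Z^{(k)}$, keeping only term $k$ in (4) gives $\Delta\le-\iota_k+\log K$. This proves the first claim of (a). A union bound over $k$ in (14) proves (b).

Now let the draws be independent and $Z^*=Z^{(1)}$. Given $(X,Z^*)$, the terms $L_k=L(Z^*,Y^{(k)})$ with $k\ge2$ are independent with mean one. Therefore

$$e^{\iota_1}/K\le e^{-\Delta}\le e^{\iota_1}/K+\mathcal O_P(1). \tag{15}$$

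Suppose that $\log K\ge(1+\varepsilon)D$. As in [9], truncate at $v=e^{(1+\varepsilon/2)D}$. A change of measure gives

$$\mathbb E[L_2\mathbf 1\{L_2>v\}]=\mathbb P(\iota>\log v)\to0.$$

The truncated average has conditional variance at most $v/K\to0$, and $e^{\iota_1}/K\to0$ in probability. Thus $\Delta\to0$ in probability.

To obtain (7), pass to subsequences on which $\log K/D$ converges in $[0,\infty]$. Use the last paragraph if the limit exceeds one, and (14)–(15) otherwise. ∎

## S5. Proof of Theorem 2

By symmetry, we may assume that $Z$ is $C$ or $H$, so that $Y$ contains $W$. Given $W$, both $p(Y|X)$ and $p(Y|Z^*,X)$ factorize over the columns.

If $Z=C$, the coordinates of $h_j$ are independent under $p(h_j|W,C^*)$. If $Z=H$, the rows of the count matrix of column $j$ are independent under $p(C|W,H^*,X)$. Whatever the anchor, the affinity in column $j$ is therefore at most $\alpha(W,X_{:j})$, where $\alpha$ is $\alpha_1$ or $\alpha_2$ respectively.

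For an external anchor, each draw satisfies

$$\begin{aligned}\mathbb E\big[\sqrt L\,\mathbf 1\{W\in\mathcal W\}\,\big|\,X,Z^*\big]&\le\int_{\mathcal W}\sqrt{p(W|Z^*,X)\,p(W|X)}\,\prod_j\alpha(W,X_{:j})\,dW\\&\le\Big(\int_{\mathcal W}p(W|X)\prod_j\alpha(W,X_{:j})^2\,dW\Big)^{1/2}.\end{aligned}$$

The last expression does not involve the anchor. The columns of $X$ are independent given $W$. By Jensen's inequality and (12), its expectation is at most $(1-\kappa_0/2)^{J/2}$. Hence, for sufficiently small $\kappa$ and large $n$,

$$\mathbb P(L>e^{-\kappa n})\le\mathbb P(W\notin\mathcal W)+e^{\kappa n/2}(1-\kappa_0/2)^{J/2}\le e^{-2\kappa n}.$$

A union bound over the $K\le e^{\kappa n}$ draws proves (8). ∎

## S6. Proof of Theorem 3

Rescale so that the entries of $\theta$ are $\mathrm{Exp}(1)$ and the Poisson means are $\Lambda_{ijr}=W_{ir}H_{rj}/\lambda^2$. Let $(W^0,H^0)$ be the true factors.

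We work on an event, of probability arbitrarily close to one, on which three conditions hold. The entries of the true factors lie in a compact subset of $(0,\infty)$, the singular value $\sigma=\sigma_{R_0}(W^0H^0)$ is bounded below, and $\lambda^2X=W^0H^0+\mathcal O(\lambda)$. Constants may depend on this event and on $I,J,R$, but not on the anchor.

For nonnegative arrays, write

$$\mathrm{KL}(a\|b)=\sum\Big(a\log\frac ab-a+b\Big)\ge\sum(\sqrt a-\sqrt b)^2.$$

*Step 1: the posterior density.* Let $\bar p$ be the maximum of the Poisson likelihood of $X$ over all mean matrices, so that $p(X|\theta)=\bar p\,e^{-\mathrm{KL}(X\|WH/\lambda^2)}$. We count volume as in [12]. Keep each of the first $R_0$ components within $\lambda$ of the curve $\{(tW^0_{:r},H^0_{r:}/t):1\le t\le2\}$. In each other component, keep the entries of the shorter factor below $\lambda$ and those of the other factor below one. This set has prior mass $\Omega(\lambda^\vartheta)$, where

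$$\vartheta=R_0(n-1)+(R-R_0)m.$$

On it, $WH=W^0H^0+\mathcal O(\lambda)$, so $p(X|\theta)=\Omega(\bar p)$. Consequently,

$$p(X|R)=\Omega(\lambda^\vartheta\bar p),\qquad\frac{p(\theta|X)}{p(\theta)}=\mathcal O(\lambda^{-\vartheta})\,e^{-\mathrm{KL}(X\|WH/\lambda^2)}. \tag{16}$$

In particular, $\|WH-W^0H^0\|_{\rm op}\le\sigma/2$ outside a set of posterior mass $e^{-\Omega(\lambda^{-2})}$. When this holds, $\sigma_{R_0}(WH)\ge\sigma/2$. At least $R_0$ components are then *large*, meaning that $\max_{ij}W_{ir}H_{rj}$ exceeds a fixed positive constant.

*Step 2: the density given the anchor.* For each $r$, let $\hat\Lambda_{::r}$ be the matrix of rank at most one with the same row and column sums as $C^*_{::r}$. The likelihood of $C^*$ depends on $\theta$ only through these sums, so

$$p(\theta|C^*)\propto p(\theta)\,e^{-\mathrm{KL}(\hat\Lambda\|\Lambda)}.$$

Since $\lambda^2\sum X_{ij}=\mathcal O(1)$, the array $\hat\Lambda$ arises from a parameter with bounded entries. Increasing each entry by at most $\lambda^2$ keeps the divergence $\mathcal O(1)$. The normalizing constant is therefore at least $\lambda^{\mathcal O(1)}$.

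Put $\delta=\lambda^{1-\eta}$ and

$$\mathcal A=\Big\{\theta:\ \big|\sqrt{W_{ir}H_{rj}}-\lambda\hat\Lambda_{ijr}^{1/2}\big|\le\delta\ \text{ for all }i,j,r\Big\}.$$

Outside $\mathcal A$,

$$p(\theta|C^*)/p(\theta)\le\lambda^{-\mathcal O(1)}\exp(-\lambda^{-2\eta}). \tag{17}$$

*Step 3: the prior mass of $\mathcal A$.* Consider one component. The variables $u_i=\sqrt{W_{ir}}$ and $v_j=\sqrt{H_{rj}}$ are independent with density $2te^{-t^2}$. Each product $u_iv_j$ must lie in a prescribed interval of length $2\delta$.

For an arbitrary component, use only the leading $m\times m$ block. Sum over the positions of the largest coordinates of $u$ and $v$ in it, and call their values $a$ and $b$. Each other $u_i$ must lie in a subinterval of $[0,a]$ of length at most $2\delta/b$, which has probability at most $4a\delta/b$. Each other $v_j$ similarly contributes $4b\delta/a$. The constraint on $ab$ has probability $\mathcal O(\delta)$, since $\mathbb E[1/b]<\infty$. The total is $\mathcal O(\delta^{2m-1})$.

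For a large component, sum over the positions of a pair $a=u_i$, $b=v_j$ with $ab=\Omega(1)$. The other coordinates of $u$ and $v$ lie in intervals of lengths $\mathcal O(a\delta)$ and $\mathcal O(b\delta)$ respectively. The expectation of $a^{I-1}b^{J-1}$ over the event that $ab$ lies in its interval is $\mathcal O(\delta)$. The total is $\mathcal O(\delta^{n-1})$.

*Step 4: the error.* Since $2m\le n$, Steps 1 and 3 give

$$\mathbb P(\theta\in\mathcal A\,|X,C^*)=\mathcal O\big(\lambda^{-\vartheta}\delta^{R_0(n-1)+(R-R_0)(2m-1)}\big)=\mathcal O\big(\lambda^{(R-R_0)(m-1)-\varepsilon/2}\big)$$

for each draw, because the anchor is external. By (9), with probability tending to one no draw lies in $\mathcal A$.

The ratio $p(\theta)/p(\theta|X)$ has posterior mean one. With probability at least $1-\lambda$, it is therefore at most $K/\lambda$ at every draw. Multiplying by (17) bounds every term of (4), and gives

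$$\Delta\ge\lambda^{-2\eta}-\mathcal O(\log(1/\lambda))\ge\lambda^{-\eta}$$

for small $\lambda$.

*Step 5: rank selection.* Let $R_0=1$. At rank one $C=X$, so $\hat p(X|1)=p(X|1)\le\bar p$. The second limit in (10) follows from (16) and Step 4.

For the first, let $E=\{\sigma_2(\lambda^2X)\le\sqrt\lambda\}$. Its probability tends to one under rank one. It tends to zero under rank $R$, where $\sigma_2(WH)>0$ almost surely. Under rank one, the expectation of $\mathbf 1_E\,p(X|R)/p(X|1)$ equals the probability of $E$ under rank $R$. Markov's inequality completes the proof. ∎

## S7. Proof of Proposition 1

Condition on $X$. Write $\ell=\sum_{ij}\ell_{ij}$, where every $\ell_{ij}\le0$. Let $\mathbb E_t$ denote expectation under the power posterior, and put $B_X=\mathbb E_0\ell^2$.

The function $f$ is nondecreasing and nonpositive. The trapezoidal error is therefore at most $|f(0)|/(2T)\le\sqrt{B_X}/(2T)$.

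Since $\ell^2$ is a decreasing function of $\ell\le0$, we have $\mathbb E_t\ell^2\le B_X$. One subsampled estimate of $\ell$ has second moment at most

$$\mathbb E_t\ell^2+\frac N{N_s}\,\mathbb E_t\sum_{ij}\ell_{ij}^2\le\frac{2N}{N_s}B_X.$$

The squared trapezoidal weights sum to at most $1/T$. The variance of $\hat{\mathcal L}$ is thus at most $2NB_X/(N_sKT)$.

Finally, under the prior put $y=\lambda^2w_i\cdot h_j$, whose law does not depend on $\lambda$. Both $y$ and $\log y$ have finite second moments. From $k!\le k^k$ and $\log t\le t$,

$$|\ell_{ij}|\le\lambda^{-2}y+\lambda^2X_{ij}^2+X_{ij}|\log y|.$$

Averaging over $X$ gives $\mathbb EB_X=\mathcal O(N^2(\lambda^4+\lambda^{-4}))$, which proves (11). ∎
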